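# No Dichotomy for Domination Analysis of Minimum Cost Homomorphisms unless P=NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin, Vainshtein and Yeo divided optimization problems into $\mathcal{DOM}$-easy and $\mathcal{DOM}$-hard ones. We show that their classification captures all of NP already on minimum cost homomorphism problems. For every NP search problem $\mathcal W$ we construct a connected reflexive graph $H$ such that `min hom`$(H)$ is $\mathcal{DOM}$-easy if and only if $\mathcal W$ is solvable in polynomial time. An algorithm for $\mathcal W$ yields a constant domination ratio, and domination ratio $2^{-n^{1-\epsilon}}$ suffices to solve $\mathcal W$. Hence, if P$\ne$NP, there are infinitely many levels between $\mathcal{DOM}$-easy and NP-hard, and it is undecidable whether `min hom`$(H)$ is $\mathcal{DOM}$-easy for a given $H$.

*Keywords:* Domination analysis; Graph homomorphisms; Dichotomy; Undecidability

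## 1 Introduction

The domination ratio of Glover and Punnen [9] measures a heuristic by the proportion of feasible solutions that are no better than its output. Gutin, Vainshtein and Yeo [12] used it to classify the problems themselves. A problem is $\mathcal{DOM}$-easy if some polynomial time algorithm has domination ratio at least $1/\mathrm{poly}(n)$, and $\mathcal{DOM}$-hard otherwise. They placed `max cut` and `weighted max` $k$-`SAT` in the first class and, assuming P$\ne$NP, `max clique` and `min vertex cover` in the second. They asked where other problems belong, and which ones admit a constant ratio. Later work improved the ratios and treated further individual problems, see, e.g., [1, 2, 15].

One would like a criterion that answers these questions for a whole family of problems. A natural family consists of the problems `min hom`$(H)$, which ask for a minimum cost homomorphism to a fixed graph $H$ and include `min vertex cover`. For exact optimization, Gutin, Hell, Rafiey and Yeo [11] found such a criterion. If every component of $H$ is a reflexive proper interval graph or an irreflexive proper interval bigraph, the problem is polynomial time solvable, and otherwise it is NP-hard. There are also dichotomies for minimum cost homomorphisms to arbitrary finite structures [19], for all finite valued constraint languages [4, 14, 20], and for counting graph homomorphisms exactly [5].

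We prove that domination behaves differently. Every NP search problem is equivalent in polynomial time to achieving a good domination ratio for `min hom`$(H)$, for some connected reflexive graph $H$. For example, one graph $H$ gives a problem that is $\mathcal{DOM}$-easy exactly when integers can be factored in polynomial time. If P$\ne$NP, some of these problems are $\mathcal{DOM}$-hard although domination for them is not NP-hard. Under the same assumption, no algorithm can tell from $H$ whether the problem is $\mathcal{DOM}$-easy, or whether it admits a constant ratio. We prove the same equivalence for unweighted problems, with a disconnected target. Our target graphs are very large, and we make no claim about small ones.

The reason for the difference is that domination depends on the *number* of solutions, and this number can detect whether the input graph is a correctly assembled grid. On a correct grid, most solutions of our problem describe an accepting computation and use a certain set of vertices of $H$. On every other connected graph this set is used so rarely that an elementary algorithm competes with a random solution.

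The closest results known to us concern other problems. Feder and Vardi [7] showed that several extensions of constraint satisfaction have no dichotomy unless P=NP, and Bodirsky and Grohe [3] did so for infinite targets. Larrauri [17] used tilings to prove undecidability results for promise constraint satisfaction. Selecting a part of $H$ by the number of homomorphisms into it is a technique of Goldberg, Kelk and Paterson [10], see also [8]. We also use the standard simulation of machines by tiles [6], rigidity arguments based on triangles [13], averaging over translates as in [12], and the fourth moment argument of [1]. The register count of Lemma 3.3, and the use of slack edges in Section 4 to cope with arbitrary costs, are to our knowledge new.

## 2 Terminology and Notation

Input graphs are finite and simple. Target graphs may have loops, and a graph is *reflexive* if every vertex has one. An instance of `min hom`$(H)$ consists of a graph $G$ with $n$ vertices and a function $c_v:V(H)\to\mathbb Q$ for each $v\in V(G)$. A *solution* is a homomorphism $\varphi:G\to H$. Its cost $\sum_v c_v(\varphi(v))$ is to be minimized. If $H$ is an edge with a loop at one end, and only that end has cost 1 while the other has cost 0, we obtain `min vertex cover`.

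An algorithm has *domination ratio* at least $r(n)$ if, on every instance with $n$ vertices, at least a fraction $r(n)$ of all solutions cost at least as much as its output. All algorithms are deterministic.

An *NP search problem* $\mathcal W$ is given by a polynomial time decidable relation between binary strings $x$ and their *witnesses*, whose length is polynomially bounded in $|x|$. To *solve* $\mathcal W$ is to find a witness for a given $x$ or to report that there is none. We say that *domination for a problem $\mathcal P$ is equivalent to $\mathcal W$* if both of the following hold.

**(a)** For every fixed $\epsilon>0$, one can solve $\mathcal W$ in polynomial time using as a subroutine any algorithm for $\mathcal P$ of domination ratio at least $2^{-n^{1-\epsilon}}$.

**(b)** For some constant $\kappa>0$, one can achieve domination ratio $\kappa$ for $\mathcal P$ in polynomial time using as a subroutine any algorithm that solves $\mathcal W$.

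In that case $\mathcal P$ is $\mathcal{DOM}$-easy if and only if $\mathcal W$ is solvable in polynomial time. Sections 3–6 prove our main result.

**Theorem 2.1** *For every NP search problem $\mathcal W$ there is a connected reflexive graph $H$ such that domination for* `min hom`$(H)$ *is equivalent to $\mathcal W$. The graph $H$ can be computed from a verifier for $\mathcal W$ and polynomial bounds on its running time and witness length. Part (a) uses only costs 0 and 1.*

## 3 Encoding Computations

Fix $\mathcal W$. Let $M$ be a nondeterministic one-tape machine that guesses a padded witness and checks it with a clocked oblivious verifier. It starts on the first input square, never moves to the left of it, and idles once it has accepted. A witness and an accepting computation can be obtained from each other in polynomial time. All accepting computations on $x$ accept after the same number $\tau(x)\ge1$ of steps and visit the same number $S(x)\ge\max(|x|,1)$ of squares. Both numbers are polynomially bounded and computable in polynomial time.

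A *mark* is a pair. Its first entry says whether it is a *wall*. Its second entry is 0, 1, blank or "none", and the mark is a *floor* unless this entry is "none". Thus there are eight marks. A mark that is both a wall and a floor is an *origin*.

A *marked torus* is a finite set $X$ of points with two commuting permutations $\mathsf E$ (east) and $\mathsf N$ (north) that generate a transitive group. Every point carries at least one mark, and some point carries an origin.

A *tile* has a mark, a bottom, a top, a left signal and a right signal. The bottom and the top are tape symbols, possibly with the head in some state. A signal is either empty or a state together with a direction. There are three kinds of tiles, and unmentioned signals are empty.

- A tile with no head copies its symbol from bottom to top.
- A tile with the head at its bottom performs a transition of $M$ and has the written symbol on top. If the head stays, the new state is on top. Otherwise the new state is sent as a signal on the side to which the head moves.
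- A tile with no head at its bottom receives a right-moving signal on its left, or a left-moving signal on its right. Its top is the unchanged symbol with the head in the received state.

Let $T$ be the set of tiles that obey two further rules. A wall has an empty left signal. The bottom of a floor is the symbol in its mark, with the head in the initial state if the tile is a wall, and with no head otherwise.

A tile $t'$ *may stand east of* $t$ if their touching signals agree, both or neither are floors, and, when the mark of $t$ is a blank floor, the mark of $t'$ is a blank floor or a wall. A tile $t'$ *may stand north of* $t$ if both or neither are walls and one of the following holds:

- $t'$ is not a floor, and its bottom is the top of $t$;
- $t'$ is a floor, and the top of $t$ contains no head in a non-accepting state.

A *tiling* of $X$ is a map $t:X\to T$ such that, for each point $y$, every mark of $y$ equals the mark of $t(y)$, the tile $t(\mathsf Ey)$ may stand east of $t(y)$, and $t(\mathsf Ny)$ may stand north of $t(y)$.

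**Lemma 3.1** *(i) From $x$ one can construct in polynomial time a marked torus $X_x$ that has a tiling if and only if $x$ has a witness. Any tiling yields a witness in polynomial time.*

*(ii) Given a subroutine solving $\mathcal W$, one can find in polynomial time a tiling of a given marked torus, or report that none exists.*

**Proof:** We start with (ii). If a point has two marks, or two neighbouring marks violate the conditions above, there is no tiling. Otherwise write $X=\mathbb Z^2/\Lambda$ and lift the marks to $\mathbb Z^2$. The walls form complete columns and the floors form complete rows. Both occur, and both recur periodically. So they cut $\mathbb Z^2$ into finite rectangles, each with a wall as its first column and a floor as its bottom row. The lattice $\Lambda$ permutes these rectangles and no nonzero translation fixes one. Hence $X$ is partitioned into rectangles.

No signal crosses a wall, and the bottom of a floor is determined by its mark. Thus the rectangles can be tiled independently. The floor of a rectangle spells a string $x$ followed by blanks. By induction each row has exactly one head and performs one step of $M$. So the tilings of the rectangle describe the accepting computations on $x$ that fit into it. One exists exactly when $x$ has a witness, the width is at least $S(x)$ and the height is at least $\tau(x)$. In that case any witness gives a tiling.

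For (i), take $\mathbb Z_{S(x)}\times\mathbb Z_{\tau(x)}$ with one wall column and one floor row, which spells $x$ followed by blanks. □

Next we turn tori into graphs. Put $p=10^{15}$, so that $p\equiv1\pmod 3$. Let $Q$ be the graph on $\mathbb Z_p$ with the following edges:

- *ring edges* $\{i,i+1\}$ and $\{i,i+2\}$, for all $i$;
- *east edges* from $i$ to $i+10$ and to $i+10^2$, for all $i$;
- *north edges* from $i$ to $i+10^3$ and to $i+10^4$, for all $i$;
- two *anchors* $\{0,10^5\}$ and $\{0,10^6\}$;
- eight *mark edges* $\{0,10^7\},\dots,\{0,10^{14}\}$, one for each mark.

The graph is undirected; the words "from" and "to" only name the ends. Let $K$ be the spanning subgraph formed by the ring edges and the anchors. A signed sum of at most four of the edge lengths $1,2,10,\dots,10^{14}$ vanishes modulo $p$ only if it vanishes in $\mathbb Z$. This gives two facts.

**(Q1)** The only triangles of $Q$ are the sets $\{i,i+1,i+2\}$.

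**(Q2)** The vertices $j-10$ and $j-10^2$ are non-adjacent, and their only common neighbours are $j$ and $j-110$. Likewise, $j-10^3$ and $j-10^4$ are non-adjacent, and their only common neighbours are $j$ and $j-11000$.

A *colouring* of a graph is a homomorphism to $Q$. The edges of a coloured graph inherit the names of their images.

For a marked torus $X$, define a graph $G(X)$ on $X\times\mathbb Z_p$. Each *cell* $\{y\}\times\mathbb Z_p$ carries a copy of $K$ and the mark edges for the marks of $y$. Each east edge of $Q$ from $i$ to $j$ gives the edges $(y,i)(\mathsf Ey,j)$ for all $y$. North edges are treated in the same way, using $\mathsf N$. The map $(y,i)\mapsto i$ is the *natural* colouring. A graph isomorphic to some $G(X)$ is called *exact*.

**Lemma 3.2** *The identity is the only homomorphism $K\to Q$. Hence the natural colouring is the only colouring of $G(X)$. Exact graphs can be recognized, and their tori recovered, in polynomial time.*

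**Proof:** Every ring edge lies in a triangle. By (Q1), a homomorphism $K\to Q$ therefore maps the ring, which is the square of a $p$-cycle, into itself. The ring is not 3-colourable, since $3\nmid p$. After deleting vertex 0, it is 3-coloured by the residues of $1,\dots,p-1$ modulo 3, and by symmetry deleting any other vertex works too. So the map is onto and is an automorphism of the ring.

Edges of length 1 lie in two triangles and edges of length 2 in one. Hence the map has the form $i\mapsto\pm i+k$. It preserves lengths, so it maps each anchor to itself. It therefore fixes $0$ and $10^5$, and is the identity.

In an exact graph, the cells are the components formed by the edges that lie in triangles. Each cell has $2p$ colourings of its ring, and only the natural one colours the whole subgraph induced by the cell. So we can compute the only candidate colouring and check the definition of $G(X)$ directly. □

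We now recognize exact graphs by counting. A *register system* assigns a finite list of registers to each vertex of $Q$, and a list of equations to each edge $ij$ of $Q$. Each equation either equates a register of $i$ with a register of $j$, or sets a register of one end to zero.

Let $q$ be a power of two. A *filling* of a coloured graph gives each vertex values in $\mathbb F_q$ for the registers of its colour, so that the equations hold on all edges. The equations divide the registers of all vertices into classes. If $k$ classes are not set to zero, there are $q^k$ fillings.

**Lemma 3.3** *There are register systems $A$ and $B$ with the following property. Every connected coloured graph $(G,\sigma)$ has exactly $q^{\Delta}$ times as many $B$-fillings as $A$-fillings, where $\Delta=\Delta(G,\sigma)$ is a nonnegative integer. Moreover, $\Delta=0$ if and only if $G$ is exact.*

**Proof:** Let $P$ be the following $2\times2$ block of cells, with vertex set $\{0,1\}^2\times\mathbb Z_p$. Each of the four positions carries a copy of $K$. East edges go from position $00$ to $10$ and from $01$ to $11$. North edges go from $00$ to $01$ and from $10$ to $11$. Thus $P$ is connected and has $4p$ vertices.

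Let $F$ be the graph on $V(G)\times\{0,1\}^2$ in which $(v,z)$ and $(v',z')$ are adjacent when $vv'\in E(G)$ and $(z,\sigma(v))$ is adjacent to $(z',\sigma(v'))$ in $P$. A *gap* at $v$ is a colour $j$ such that $\sigma(v)j$ is an edge of $Q$ other than a mark edge, but $v$ has no neighbour of colour $j$. Define

- $k$, the number of components of $F$;
- $g$, the total number of gaps;
- $k_1$, the number of components of the spanning subgraph of $G$ formed by ring edges and anchors;
- $k_2$, the number of components when mark edges are added to this subgraph;
- $u$, the number of vertices of colour 0 that meet no mark edge;
- $o$, which is 0 if $G$ has the mark edge of an origin, and 1 otherwise.

In system $A$, each vertex has a block of $4p$ registers for each position $z$, and blocks are equated along the edges of $F$. One further register is equated along ring edges, anchors and mark edges. So there are $q^{4pk+k_2}$ fillings.

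System $B$ has the following registers:

- four unconstrained registers at each vertex;
- for each possible gap $j$, a block of $16p$ registers that an edge to colour $j$ sets to zero;
- one register equated along ring edges and anchors;
- one register at colour 0 that any mark edge sets to zero;
- one register equated along all edges, and set to zero by the mark edge of an origin.

It has $q^{4|V(G)|+16pg+k_1+u+o}$ fillings. Therefore
$$\Delta=\sum_Y\bigl(|Y|-4p+4p\,g(Y)\bigr)+(k_1-k_2)+u+o,$$
where $Y$ runs over the components of $F$, and $g(Y)$ is the sum over $(v,z)\in Y$ of the number of gaps at $v$.

If $g(Y)>0$, the term of $Y$ is positive. If $g(Y)=0$, every edge of $P$ at the image of a vertex of $Y$ lifts to an edge at that vertex. Then $Y$ maps onto $P$, so $|Y|\ge4p$, with equality only if this map is an isomorphism. As $k_1\ge k_2$, we get $\Delta\ge0$.

Suppose that $\Delta=0$. Then every component of $F$ is a copy of $P$. Hence the ring edges and anchors divide $G$ into copies of $K$, which we call cells. Each component of $F$ is a quadruple of cells $(y_{00},y_{10},y_{01},y_{11})$, and every cell occurs in each position exactly once.

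All east edges leaving $y_{00}$ go to $y_{10}$, and all those prescribed by $Q$ are present. This defines a permutation $\mathsf E$ of the cells, and north edges define a permutation $\mathsf N$. Both $\mathsf E\mathsf Ny_{00}$ and $\mathsf N\mathsf Ey_{00}$ equal $y_{11}$, so the permutations commute. Since $k_1=k_2$, all mark edges lie inside cells. As $G$ is connected, the action is transitive. Finally, $u=o=0$ says that every cell is marked and that there is an origin. So $G$ is exact.

Conversely, for $G(X)$ with its natural colouring there are no gaps, and the components of $F$ are the blocks $(y,\mathsf Ey,\mathsf Ny,\mathsf E\mathsf Ny)$. All terms of $\Delta$ vanish. □

## 4 The Target Graph

Costs must not be able to single out individual tiles, so we store tiles only in differences. Write $[i,t]$ for the unit vectors of $\mathbb F_2^{\mathbb Z_p\times T}$. For each edge $ij$ of $Q$, let $D_{ij}=D_{ji}$ consist of the following nonzero vectors:

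- for a ring edge or an anchor, $[i,t]+[j,t]$ with $t\in T$;
- for a mark edge, $[i,t]+[j,t]$ where $t$ has that mark;
- for an east edge from $i$ to $j$, $[i,t]+[j,t']$ where $t'$ may stand east of $t$;
- for a north edge from $i$ to $j$, $[i,t]+[j,t']$ where $t'$ may stand north of $t$.

Let $D$ be the span of all these sets. Choose powers of two $R\ge4p$ and $q>4pR^2$.

A *type* consists of a colour $i\in\mathbb Z_p$, a *phase* $A$ or $B$, and values in $\mathbb F_q$ for the registers of $i$ in the system of that phase. A type of phase $A$ has one more value, its *bonus*, in $\mathbb F_R$. Let $h$ be $q|D|$ times the number of types, and choose a power of two $L\ge h^p$.

A vertex of $H$ is a type together with a *hidden part* $(d,w,\rho)\in D\times\mathbb F_L\times\mathbb F_q$. Consider two vertices with colours $i,i'$ and hidden parts $(d,w,\rho)$, $(d',w',\rho')$. They are adjacent in two cases.

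**Firm edge.** We have $ii'\in E(Q)$ and $d+d'\in D_{ii'}$. The phases are equal, and the registers satisfy the equations of $ii'$ in that phase. In phase $A$ the bonuses are also equal.

**Slack edge.** We have $d=d'$ and $w=w'$. If at least one end has phase $A$, then $\rho=\rho'$. If both ends have phase $A$, then also $i=i'$.

The two cases exclude each other, and every vertex has a slack loop. Every vertex is adjacent to a phase $B$ vertex with the same hidden part. The phase $B$ vertices with given $(d,w)$ form a clique. Firm edges between phase $B$ vertices with zero registers change $d$ by any generator of $D$ and change $w$ arbitrarily. So $H$ is connected and reflexive. Adding a fixed element to all hidden parts is an automorphism of $H$.

Given a solution $\varphi:G\to H$, we apply these terms to the vertices and edges of $G$ through their images. The solution is *firm* if all edges are firm. The *frame* of $\varphi$ lists the colour, $d$ and $w$ at every vertex, and it determines which edges are firm.

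The *firm components* are the components of the spanning subgraph formed by the firm edges. Each firm component $C$ is a connected coloured graph whose vertices share one phase. Slack edges place no condition on registers or bonuses. So, by Lemma 3.3, the numbers of ways to choose these on $C$ satisfy
$$\frac{\text{number of choices in phase }A}{\text{number of choices in phase }B}=Rq^{-\Delta(C)}\le R.\tag{1}$$
A solution on a connected graph $G$ is *special* if $G$ is exact and the solution is firm and has phase $A$.

**Lemma 4.1** *From a firm solution on $G(X)$ one can compute a tiling of $X$. From a tiling of $X$ one can compute a special solution on $G(X)$. Both take polynomial time.*

**Proof:** By Lemma 3.2, a firm solution has the natural colours. On each ring edge, the sum of the two values of $d$ names a tile. These sums cancel around a triangle, so the three tiles of a triangle agree. Consecutive triangles share an edge. Hence each cell $y$ has one tile $t(y)$, and there is a vector $g(y)$ with $d(y,i)=g(y)+[i,t(y)]$ for all $i$.

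An east edge from $(y,i)$ to $(\mathsf Ey,j)$ shows that $g(y)+g(\mathsf Ey)$ is supported on coordinates of colours $i$ and $j$. Two such edges with disjoint pairs of colours give $g(y)=g(\mathsf Ey)$. The condition on either edge now says that $t(\mathsf Ey)$ may stand east of $t(y)$. The same argument applies to north edges, and the mark edges check the marks. So $t$ is a tiling.

Conversely, given a tiling $t$, fix a point $y_0$ and put $d(y,i)=[i,t(y)]+[0,t(y_0)]$. The sum on each edge lies in the required set $D_{ij}$. Since $G(X)$ is connected and $d(y_0,0)=0$, all values lie in $D$. Use the natural colours and phase $A$, and set everything else to zero. □

The next lemma shows that slack edges cannot be used to cheat in just a few places.

**Lemma 4.2** *If a solution on $G(X)$ is not firm, then the copy of $K$ in every cell contains a slack edge.*

**Proof:** Let $\pi:D\to\mathbb F_2^{\mathbb Z_p}$ be the restriction of the linear map that sends $[i,t]$ to the unit vector $e_i$. The *offset* of a vertex of colour $i$ is $\pi(d)+e_i$. The ends of a firm edge have equal offsets. Conversely, if the ends of an edge have equal offsets and different colours, then their values of $d$ differ and the edge is firm.

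Call a cell *good* if its copy of $K$ has only firm edges. A good cell has a single offset and, by Lemma 3.2, the natural colours. Suppose that $y$ is good. Consider $v=(\mathsf Ey,j)$ and its neighbours $v_1=(y,j-10)$ and $v_2=(y,j-10^2)$.

If $vv_1$ were slack, we would have
$$\pi(d(v)+d(v_2))=\pi(d(v_1)+d(v_2))=e_{j-10}+e_{j-10^2}.$$
This vector is nonzero, so $vv_2$ would be firm. But then $j-10$ and $j-10^2$ would be adjacent in $Q$, contrary to (Q2). Thus $vv_1$ is firm, and so is $vv_2$ by symmetry. Hence $v$ has the offset of $y$, and by (Q2) its colour is $j$ or $j-110$.

No edge of $K$ has length 110. So vertices that are adjacent in the copy of $K$ at $\mathsf Ey$ have different colours and equal offsets. Therefore $\mathsf Ey$ is good, and all east edges entering it are firm. The same holds for $\mathsf Ny$ and its north edges.

As $X$ is finite, repeated use of $\mathsf E$ and $\mathsf N$ reaches every point. So one good cell makes all cells good and all east and north edges firm. The ends of a mark edge then have equal offsets and different colours, so mark edges are firm too. □

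The last lemma holds for arbitrary connected input graphs.

**Lemma 4.3** *Let $G$ be connected and let $v\in V(G)$. Among the solutions on $G$ that are not special, the proportion in which $v$ has phase $A$ is at most $1/(2p)$.*

**Proof:** It suffices to prove this for each fixed frame. Suppose first that the frame has no slack edge. If $G$ is exact, every non-special solution with this frame has phase $B$. Otherwise $\Delta\ge1$, and by (1) the proportion is at most $R/q<1/(2p)$.

Now suppose that there is a slack edge, so that no solution with this frame is special. As $G$ is connected, there is a slack edge $uu'$ with $u$ in the firm component of $v$. It suffices to bound the probability that $u$ has phase $A$.

A *state* is a choice of phases for the firm components and of $\rho$ at all vertices that satisfies the conditions on the slack edges. By (1), the number of solutions with a given state is proportional to its *weight* $\prod_C Rq^{-\Delta(C)}$, where $C$ runs over the firm components of phase $A$.

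Take a state in which $u$ has phase $A$. Let $Y$ be the set of vertices reachable from $u$ along slack edges through vertices of phase $A$ only. Then $\rho$ has a common value $r$ on $Y$ and on all slack neighbours of $Y$, including $u'$. Form new states as follows:

1. Change every firm component that meets $Y$ to phase $B$.
2. At each vertex of $Y\setminus\{u'\}$, replace $\rho$ by an arbitrary value other than $r$.

After step 1, all vertices of $Y$ and all their slack neighbours have phase $B$. So the results are indeed states.

Put $j=|Y\setminus\{u'\}|\ge1$. We obtain $(q-1)^j$ new states. At most $|Y|\le2j$ firm components were changed, so each new state has at least $R^{-2j}$ times the old weight. Their total weight is thus at least $(q-1)/R^2$ times the old weight.

A new state determines the old one once we know whether $u'\in Y$. Indeed, $r$ is the value of $\rho$ at $u'$. The set $Y$ consists of the vertices reachable from $u$ along slack edges through vertices with $\rho\ne r$, where $u'$ is also allowed if $u'\in Y$. Knowing $Y$ and $r$, we can undo both steps.

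So each new state arises from at most two old ones. The probability that $u$ has phase $A$ is therefore at most $2R^2/(q-1)\le1/(2p)$. □

## 5 $\mathcal{DOM}$-hard Targets

**Theorem 5.1** *Fix $\epsilon>0$. One can solve $\mathcal W$ in polynomial time using any algorithm for* `min hom`$(H)$ *that has domination ratio at least $2^{-n^{1-\epsilon}}$ on instances with costs 0 and 1.*

**Proof:** Given $x$, let $G=G(X_x)$, and let $f$ be its number of cells. The vertex $(y,i)$ pays 0 if its image has phase $A$ and colour $i$, and pays 1 otherwise.

Special solutions cost 0, and every solution costs at most $pf$. The two ends of a slack edge cannot both pay 0, since their natural colours differ. By Lemma 4.2, every solution that is not firm costs at least $f$.

Suppose that $x$ has a witness. Let $Z$ be the number of firm solutions of phase $B$. By (1), there are $RZ$ special solutions. Lemmas 3.1 and 4.1 show that firm solutions exist, and $w$ is unconstrained in them. So $Z\ge L^{pf}$.

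A solution that is not firm has $f$ vertex-disjoint slack edges, and $w$ is constant on each of them. Choosing $w$ last, we see that the number of such solutions is at most
$$h^{pf}L^{pf-f}\le L^{pf}\le Z.$$
Hence a uniformly random solution fails to be special with probability at most $2/(R+2)\le1/(2p)$.

Run the given algorithm on $m$ disjoint copies of this instance, so that $n=mpf$. Choose $m$ polynomial in $f$ with $m^\epsilon>6p^2f$. A solution of cost at least $mf$ is non-special on at least $m/p$ copies. The copies of a random solution are independent. By Chernoff's inequality, the proportion of solutions of cost at least $mf$ is at most
$$e^{-m/(6p)}<2^{-n^{1-\epsilon}}.$$
So the output costs less than $mf$, and it is firm on some copy. Lemmas 4.1 and 3.1 turn this copy into a witness. If the output is firm on no copy, we may therefore report that $x$ has no witness. □

## 6 $\mathcal{DOM}$-easy Targets

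Our algorithm does not sample solutions. Indeed, since $H$ is connected, reflexive and not complete, approximate sampling is at least as hard as approximately counting independent sets in bipartite graphs [10]. We compare means on orbits instead, using the following known fact (compare [1]).

**Lemma 6.1** *Let $f:\{0,1\}^m\to\mathbb R$ be a sum of functions, each depending on at most $k$ coordinates. Then $f$ is at least its mean on a fraction at least $9^{-k}/4$ of the cube.*

**Proof:** Put $Z=f-\mathbb Ef$, and assume that $Z$ is not identically zero. Bonami's lemma [18, Section 9.1] states that $\mathbb EZ^4\le9^k(\mathbb EZ^2)^2$ for polynomials of degree at most $k$ on the cube. Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Hence $(\mathbb E|Z|)^2\ge9^{-k}\,\mathbb EZ^2$. Since $Z$ has mean zero, the Cauchy–Schwarz inequality gives $(\mathbb E|Z|/2)^2\le\mathbb EZ^2\cdot\Pr[Z>0]$. □

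**Theorem 6.2** *Given a subroutine solving $\mathcal W$, there is a polynomial time algorithm for* `min hom`$(H)$*, with arbitrary rational costs, whose domination ratio is at least a positive constant depending only on $H$.*

**Proof:** We first divide the solutions on each component $C$ of the input graph into *orbits*. The orbit of a non-special solution is obtained by adding one common element to all its hidden parts. For a special solution we may, in addition, add any $A$-filling to the registers and one common element to the bonuses. These operations preserve the property of being a solution and the property of being special.

Each orbit is parametrized by independent bits, namely those of the common elements and, in the special case, those of one value for each class of registers. The image of any one vertex depends on at most $k$ of these bits, where $k$ depends only on $H$.

Let $\bar c_v(\theta)$ be the mean of $c_v$ over the vertices of $H$ of type $\theta$. Within an orbit, the hidden part of each vertex is uniform and independent of the types. So the mean cost of a non-special orbit is $\sum_v\bar c_v(\theta_v)$, where $\theta_v$ is the type of $v$. In a special orbit the colours are natural, and the registers and the bonus run over all admissible choices. Hence all special orbits on $C$ have the same mean cost $\mu_C$, whichever tiling they describe.

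Let $\beta_v$ be the minimum of $\bar c_v$ over the types of phase $B$. Let $\alpha_{v,i}$ be its minimum over the types of phase $A$ and colour $i$. Put
$$\gamma_{v,i}=\max(0,\beta_v-\alpha_{v,i}),\qquad \Gamma_C=\sum_{v\in V(C)}\sum_{i\in\mathbb Z_p}\gamma_{v,i}.$$

*The algorithm.* On each component $C$ we compute the following candidates and keep the cheapest.

1. For each colour $i$, give $v$ a best type of phase $A$ and colour $i$ if $\gamma_{v,i}>0$, and a best type of phase $B$ otherwise. Give all vertices the same hidden part, trying all possibilities. Every edge is then slack, so these are solutions. Averaging over $i$ and the hidden part shows that one of them costs at most
$$\sum_{v\in V(C)}\beta_v-\Gamma_C/p.\tag{2}$$

2. Using Lemmas 3.2, 3.1 and 4.1, find a special solution if there is one. Fix the bits of its orbit one at a time, never increasing the conditional mean cost. This gives a solution of cost at most $\mu_C$. The conditional means are computable in polynomial time, as each term depends on at most $k$ bits.

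*The analysis.* Let $\varphi$ be a uniformly random solution. Its restrictions to the components are independent. Condition on the set $J$ of components on which $\varphi$ is not special. On a component outside $J$, the mean of the orbit of $\varphi$ is $\mu_C$, which is at least the cost of our output there.

For $C\in J$, let $\lambda_C$ be the sum of $\gamma_{v,i(v)}$ over the vertices $v\in V(C)$ of phase $A$, where $i(v)$ is the colour of $v$ under $\varphi$. This quantity is constant on orbits. The mean of the orbit of $\varphi$ on $C$ is at least $\sum_{v\in V(C)}\beta_v-\lambda_C$.

Lemma 4.3 gives $\mathbb E\lambda_C\le\Gamma_C/(2p)$. By Markov's inequality, with probability at least $1/2$ we have
$$\sum_{C\in J}\lambda_C\le\sum_{C\in J}\Gamma_C/p.$$
When this happens, (2) shows that the sum of the orbit means over all components is at least the cost of our output.

Finally, condition on the orbits of $\varphi$ on all components. By Lemma 6.1, the cost of $\varphi$ is at least the sum of the orbit means with probability at least $9^{-k}/4$. So the domination ratio is at least $9^{-k}/8$. □

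The construction of $H$ from $M$ is effective, so Theorems 5.1 and 6.2 prove Theorem 2.1.

The same ingredients apply to unweighted problems such as `min vertex cover`, in which all vertices have one fixed cost function $c$. Denote such a problem by `min sol`$(H,c)$.

**Theorem 6.3** *For every NP search problem $\mathcal W$ there are a graph $H'$ and a function $c:V(H')\to\{0,2,3\}$ such that domination for* `min sol`$(H',c)$ *is equivalent to $\mathcal W$, with $\kappa=0.99$.*

**Proof:** Delete the slack edges of $H$ and add a vertex $\bot$ adjacent only to itself. Let $c$ be 0 in phase $A$, 3 in phase $B$, and 2 at $\bot$. On a connected graph, a solution is either firm or constantly $\bot$.

For (a), take $m$ copies of $G(X_x)$ as in Theorem 5.1, and suppose that $x$ has a witness. A random solution on one copy is non-special with probability at most $2/(R+2)\le1/(2p)$. A solution of cost at least $2n$ is non-special on at least $2m/3\ge m/p$ copies. By the same estimate as before, the output costs less than $2n$. So it is firm on some copy and yields a witness.

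For (b), use a special solution on each component that has one, and $\bot$ elsewhere. This is optimal on the components that have a special solution or have no firm solution. On each remaining component, every firm frame has $\Delta\ge1$, and there are at least $q$ solutions of phase $B$. By (1), a random solution on it fails to have phase $B$ with probability at most $(R+1)/q$.

By Markov's inequality, with probability at least $1-3(R+1)/q>0.99$, at least two thirds of the vertices of the remaining components have phase $B$. The random solution then costs at least as much as ours. □

## 7 $\mathcal{DOM}$-intermediate Targets

Applying Theorem 2.1 to two familiar search problems gives the following.

**Corollary 7.1** *There are connected reflexive graphs $H_1$ and $H_2$ such that domination for* `min hom`$(H_1)$ *is equivalent to integer factoring, and domination for* `min hom`$(H_2)$ *is equivalent to finding graph isomorphisms.*

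Call a problem *$\mathcal{DOM}$-intermediate* if domination for it is equivalent to an NP search problem that is neither polynomial time solvable nor NP-hard under polynomial time Turing reductions. Such a problem is $\mathcal{DOM}$-hard, but no such reduction from `SAT` can establish this.

**Corollary 7.2** *If P$\ne$NP, there are connected reflexive graphs $H_1,H_2,\dots$ for which the problems* `min hom`$(H_k)$ *are $\mathcal{DOM}$-intermediate. The corresponding search problems form a strictly decreasing chain under polynomial time Turing reductions.*

**Proof:** We use Ladner's theorem in the form given by its proof [16]. For every decidable language $\mathcal L\notin\mathrm P$ there is a set $I$ of lengths, decidable in polynomial time from the length in unary, with the following property. The language $\{x\in\mathcal L:|x|\in I\}$ is not in P, and $\mathcal L$ does not Turing reduce to it in polynomial time.

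Let $\mathcal L_0$ consist of the pairs formed by a formula and a partial assignment that extends to a satisfying one. Encode the pairs so that their length depends only on the formula. Applying Ladner's theorem repeatedly gives a strictly decreasing chain $\mathcal L_0,\mathcal L_1,\mathcal L_2,\dots$ in $\mathrm{NP}\setminus\mathrm P$. Each $\mathcal L_k$ is the restriction of $\mathcal L_0$ to a set of lengths, and for $k\ge1$ it is not NP-hard.

Fixing variables one at a time preserves the length. So finding a satisfying extension for a member of $\mathcal L_k$ is polynomial time equivalent to deciding $\mathcal L_k$. Apply Theorem 2.1 to these search problems. □

Our last result concerns the questions raised at the end of [12].

**Corollary 7.3** *If P$\ne$NP, the set of connected reflexive graphs $H$ for which* `min hom`$(H)$ *is $\mathcal{DOM}$-easy is undecidable, and is not even recursively enumerable. The same holds for the set of those that admit a polynomial time algorithm with domination ratio bounded below by a positive constant.*

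**Proof:** Given a Turing machine $U$, define a search problem $\mathcal W_U$ on formulas $x$. If $U$ halts on the empty input within $|x|$ steps, the witnesses of $x$ are its satisfying assignments. Otherwise $x$ has no witness. From $U$ we can compute a verifier with the required polynomial bounds, and hence the graph $H$ of Theorem 2.1.

If $U$ never halts, then $\mathcal W_U$ is trivial and `min hom`$(H)$ admits a constant ratio. If $U$ halts, then $\mathcal W_U$ agrees with the search version of `SAT` on all but finitely many formulas, and `min hom`$(H)$ is $\mathcal{DOM}$-hard. The set of machines that never halt is not recursively enumerable. □

## 8 Further Research

Unless P=NP, a decidable classification by domination ratio is possible only for restricted families of targets. It would be interesting to know how restricted they must be. Our construction says nothing about small graphs or bipartite graphs. It also does not cover instances in which each vertex has a list of permitted images, since lists could force phase $A$.

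The constant in Theorem 6.2 is tiny, whereas Theorem 6.3 gives $0.99$. We do not know whether Theorem 2.1 holds with $\kappa$ arbitrarily close to 1. Finally, one may ask whether some well-known optimization problem is $\mathcal{DOM}$-intermediate.
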